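# Generalizing an RCT without selecting the covariates: finite sample error at the rate of the best separating set

Claude

*Autonomous unpublished manuscript*

**Abstract.** To generalize a randomized controlled trial (RCT), it suffices to adjust on a set of covariates that separates the treatment effect modifiers from the shifted covariates. This set is unknown, and adjusting on all $p$ covariates can require exponentially many patients. We construct one estimator that competes with all separating sets at once, whether exact or approximate, categorical or continuous. If some separating set has $K$ strata, the error is of order $n^{-1/2}+(K+p)/n$ up to logarithms. If some separating set consists of $d$ continuous covariates with $\alpha$-smooth conditional laws, $K/n$ is replaced by $n^{-2\alpha/(2\alpha+d)}$. The other covariates may act arbitrarily, so that neither the conditional treatment effect nor the weights need be consistently estimable. No graph, faithfulness assumption or independence test is used. When the separating set has $s$ covariates, a variant needs overlap only on $2s$ covariates at a time, and pays an optimal price $s\log(p/s)$. In contrast, a single collider can make the problem exponentially hard.

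*Keywords:* Average treatment effect; External validity; Variable selection; Oracle inequality; Double robustness; IPSW.

## 1 Introduction

**Motivation.** Reweighting a trial toward a target population begins with a choice of covariates. Colnet, Josse, Varoquaux and Scornet (2022) quantified the stakes for Inverse Propensity of Sampling Weighting (IPSW) with categorical covariates. Omitting a shifted effect modifier biases the estimate. Adding covariates creates empty strata, hence another bias, and inflates the variance when they are shifted. They conclude that clinicians should help select a short list, and leave continuous covariates and the choice of bins for future work.

How much precision is lost if nobody supplies the list? One would expect a large loss, since checking that a covariate can be dropped is a nonparametric problem in dimension $p$. We show that the list can be dispensed with, at a cost that is at most linear in $p$.

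**Outline.** Section 2 explains the idea on an example and reviews earlier work. Section 3 gives the assumptions and the estimators, and Section 4 the results. Section 5 concludes. Proofs are in the Appendix.

## 2 Problem setting

### 2.1 Toy example

Take 105 binary covariates. Five of them, $X_C$, are both shifted and effect modifiers. Fifty, $X_M$, only modify the effect. Fifty, $X_I$, are only shifted. The last two blocks are independent given the first, and the analyst does not know which covariate belongs to which block.

IPSW on $X_C$ has 32 strata, whereas IPSW on everything has $2^{105}$. The conditional effect $f$ and the weight function $g$ are each arbitrary functions of 55 bits, so neither can be learned.

A doubly robust estimator built on approximations $F$ and $G$ has bias proportional to $\mathbb E_{\rm R}[(f-F)(g-G)]$. Suppose that $F$ ignores $X_I$ and that $G$ ignores $X_M$. The two errors are then independent within each stratum of $X_C$. The bias is small as soon as their stratum means are small, even if both approximations are poor.

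We cannot impose these properties, because the blocks are unknown. However, each failure suggests a way to improve prediction. For instance, if $F$ depends on $X_I$, mixing it with a copy that uses another patient's $X_I$ reduces its expected squared error. Prediction error can be compared across all guesses of the blocks. We therefore let every guess propose such corrections and aggregate them online. Since the total available improvement is bounded, the correct guess soon has little left to correct. It never has to be identified.

### 2.2 Related work

**Covariate selection.** Egami and Hartman (2021) estimate separating sets through a fitted graphical model. Procedures based on conditional independence, such as that of de Luna et al. (2011), are reviewed by Guo et al. (2022). The closest finite sample result is that of Choo et al. (2024), who shrink a valid discrete adjustment set by testing. Their overall bound (Theorem 7) contains a term $2^{p/4}/\sqrt n$ for binary covariates. For a given set with $K$ strata, Zeng et al. (2024) show that the minimax error is $n^{-1/2}+K/n$ up to logarithms.

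**Link with doubly robust estimation.** Double selection (Belloni et al., 2014) and double machine learning (Chernozhukov et al., 2018) need nuisance functions that can be learned. Collaborative estimation (van der Laan and Gruber, 2010) exploits the fact that the two nuisance errors need only be orthogonal. Its version for transport with unknown covariate roles (Rudolph et al., 2023) requires a consistent estimate of the conditional effect.

**Borrowed tools.** We use the usual augmented score (Dahabreh et al., 2020), evaluated sequentially as in van der Laan and Lendle (2014). The aggregation rule is a form of Prod (Cesa-Bianchi et al., 2007; see also Wintenberger, 2017). Correcting a predictor until no test improves it underlies multicalibration, which Kim et al. (2022) apply to covariate shift. Replacing a fixed point by a telescoping sum appears in Zhang et al. (2024). We also draw on conditional permutations (Berrett et al., 2020), multilevel averaging (Giles, 2008) and the comparison method of Goldenshluger and Lepski (2011).

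**Contributions.** The main result is Theorem 1, an oracle inequality over all separating sets and all listed ways of binning or smoothing them. It is linear in the number of cells of the best set, up to logarithms. By comparison, confronting two candidate sets through their union would square the number of cells. Theorem 2 relaxes overlap. Theorem 3 and Proposition 2 give lower bounds.

## 3 Notations and assumptions for causal identifiability

### 3.1 Notations

The covariate vector $X$ has $p$ components, each in a standard Borel space. For $W\subseteq\{1,\dots,p\}$, $X_W$ is the corresponding subvector. The law of $X$ is $P_{\rm R}$ in the trial and $P_{\rm T}$ in the target population.

We observe $n\ge4$ iid trial units $(X,A,Y)$ and, independently, the covariates of $m$ iid target units. Upper bounds assume $m\ge n$, which covers the regime in which Colnet et al. study variable selection. The estimand is $\tau=\mathbb E_{\rm T}[Y^{(1)}-Y^{(0)}]$. Write
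$$\Gamma=\frac{AY}{\pi}-\frac{(1-A)Y}{1-\pi}.$$

### 3.2 Identification assumptions

**Assumption 1 (Internal validity).** $Y=Y^{(A)}$, and $A\sim\text{Bernoulli}(\pi)$ is independent of $(X,Y^{(0)},Y^{(1)})$, with $\pi\in(0,1)$ known. Outcomes are bounded, and scaled so that $|Y^{(a)}|\le\min(\pi,1-\pi)$.

**Assumption 2 (Transportability).** One function $\tau(\cdot)$ is a version of $\mathbb E[Y^{(1)}-Y^{(0)}\mid X]$ in both populations.

**Assumption 3 (Overlap).** $w=dP_{\rm T}/dP_{\rm R}$ exists and $w\le\kappa$, for a known $\kappa\ge1$.

Thus $|\Gamma|\le1$, $\mathbb E_{\rm R}[\Gamma\mid X]=\tau(X)$ and $\tau=\mathbb E_{\rm T}\tau(X)$.

**Definition 1 (Split).** A split is a partition $(C,M,I)$ of $\{1,\dots,p\}$, with empty blocks allowed. It is *exact*, and $C$ is a *separating set*, if

1. $\tau(x)$ depends only on $(x_C,x_M)$;
2. the law of $X_M$ given $(X_C,X_I)$ is a kernel $\nu(\cdot\mid X_C)$ common to both populations.

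Under Assumption 3, the *defect* of any split is
$$\delta=\|P_{\rm R}-P_{\rm R}^\circ\|_{\rm TV}+\min_{f^\circ}\mathbb E_{\rm R}|\tau(X)-f^\circ(X_C,X_M)|+\min_{g^\circ}\mathbb E_{\rm R}\Big|\frac{w(X)}{\kappa}-g^\circ(X_C,X_I)\Big|.$$
Here $P_{\rm R}^\circ$ keeps the trial laws of $(X_C,X_M)$ and $(X_C,X_I)$, and makes $X_M$ and $X_I$ independent given $X_C$. The minima are attained by conditional medians.

Exact splits have $\delta=0$, and the split with $M=I=\emptyset$ is always exact. The blocks $M$ and $I$ correspond to the two kinds of extra covariates in Section 4.3 of Colnet et al., now allowed to depend on $X_C$.

### 3.3 Estimators

**Pooling.** Draw $S_1,\dots,S_n$ iid Bernoulli$(\kappa/(1+\kappa))$. At time $i$, take the $i$-th trial unit if $S_i=1$, and the $i$-th target unit otherwise. This gives iid *pooled units* $O_i=(S_i,X_i,Z_i)$, where $Z_i=\Gamma_i$ for a trial unit and $Z_i=0$ for a target unit.

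Given $C$, write $O=(U,\xi)$, where $U=X_C$ and $\xi$ collects everything else. Let $Q_u$ be the law of $\xi$ given $U=u$, and write $Q_u\phi=\int\phi\,dQ_u$. Fix a number $B\ge1$.

**Definition 2 (Smoother).** A smoother on $C$ is a partition of the range of $U$ into $K$ cells, together with a function $k(u,u')$ with $|k|\le B$. Let $(U',\xi')$ be a pooled unit conditioned on $U'$ lying in the cell of $u$. Suppose that, for almost every $u$ and all bounded $\phi$,
$$\begin{aligned}\mathbb E[k(u,U')^2\phi(\xi')^2]&\le B\,Q_u\phi^2,\\ \big|\mathbb E[k(u,U')\phi(\xi')]-Q_u\phi\big|&\le\epsilon(u)\,(Q_u\phi^2)^{1/2}.\end{aligned}\tag{1}$$
We then say that the smoother has squared error $\epsilon^2=\mathbb E\,\epsilon(U)^2$. By the first line, we may take $\epsilon(u)\le1+\sqrt B$. If the first line fails, we set $\epsilon=\infty$.

For categorical $X_C$, taking the strata as cells and $k=1$ gives $\epsilon=0$ with $B=1$. The reader may keep this case in mind throughout.

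The estimator takes as input a list of at most $J$ smoothers for each $C$. Lists may be empty, except that the list of $C=\emptyset$ contains the one-cell smoother with $k=1$.

Before seeing $O_i$, the estimator holds functions $F_i$ and $G_i$ with values in $[-1,1]$, aimed at $\tau(\cdot)$ and $w/\kappa$. Their residuals are
$$e_i^F(O)=Z-SF_i(X),\qquad e_i^G(O)=1-S-SG_i(X).$$

**Definition 3 (Experts).** Fix a split and a smoother in the list of $C$. Time $i$ *visits* the cell containing $U_i$. Its *rank* is the number of visits to that cell up to and including $i$. Let $i[l]$ be the $l$-th previous visit, with $i[0]=i$. When $i[l]$ does not exist, every function indexed by it, including the residuals, is zero.

The letter $b$ ranges over the $L=1+\lfloor\log_2n\rfloor$ powers of two in $[1,n]$. For $x$ with $u=x_C$ in the visited cell, put $k_i(x)=k(u,U_i)$ and
$$D_i^F(x)=F_i(x)-F_i(u,x_M,X_{i,I}),\qquad D_i^G(x)=G_i(x)-G_i(u,X_{i,M},x_I),$$
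$$\hat\rho_i^F(u)=\sum_{b\le\operatorname{rank}(i)}\frac1b\sum_{l=0}^{b-1}k(u,U_{i[l]})\,\big(e^F_{i[b-1]}-e^F_{i[2b-1]}\big)(u,\xi_{i[l]}).$$
After seeing $O_i$, form the following $L+5$ proposals on the visited cell.

| Rule | Proposal |
|---|---|
| zero | $0$ |
| swap | $F_i-k_iS_iD_i^F/(4B)$ |
| cross, one for each sign | $F_i\pm k_iD_i^G$ |
| midpoint, one for each $b$ | $(F_i+F_{i[b]})/2$ |
| centering | $F_i+\hat\rho_i^F$ |

Each rule defines an *expert* for $F$. This is a function of $x$, initially zero. After time $i$ it is overwritten on the visited cell by its proposal clipped to $[-1,1]$, and is unchanged elsewhere. Experts for $G$ are obtained by exchanging the letters $F$ and $G$ in the table and in $\hat\rho_i^F$.

**Definition 4 (Aggregated estimator).** Collect the experts for $F$ over all splits and smoothers. There are $N\le3^pJ(L+5)$ of them. Let $\phi_i^a$ be expert $a$ just before time $i$. Start from $\omega_1^a=1/N$ and set
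$$F_i=\sum_a\omega_i^a\phi_i^a,\qquad \omega_{i+1}^a=\omega_i^a\Big(1+\tfrac1{32}\,e_i^F(O_i)\,(\phi_i^a-F_i)(X_i)\Big).$$
These weights remain positive and sum to one. Define $G_i$ in the same way, with its own experts and weights. The estimator is
$$\hat\tau=\frac{1+\kappa}{n}\sum_{i=1}^n\psi_i,\qquad \psi_i=(1-S_i)F_i(X_i)+G_i(X_i)\,e_i^F(O_i).$$

## 4 Theoretical results

Below, $c$ denotes a positive constant that depends only on $B$, unless stated otherwise.

### 4.1 Finite sample error

**Theorem 1 (Oracle inequality).** *Grant Assumptions 1–3. Take any split, with defect $\delta$, and any listed smoother on its set $C$, with $K$ cells and error $\epsilon$. For all $t\ge1$, with probability at least $1-e^{-t}$,*
$$|\hat\tau-\tau|\le c\left\{\sqrt{\frac{\kappa t}{n}}+\kappa(\delta+\epsilon^2)+\frac{\kappa\,(K+p+\log J+t)\log^2n}{n}\right\}.$$
*Consequently, with the minimum taken over all splits and listed smoothers,*
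$$\mathbb E(\hat\tau-\tau)^2\le\frac{c\kappa}{n}+c\kappa^2\min\left\{\delta+\epsilon^2+\frac{(K+p+\log J)\log^2n}{n}\right\}^2 .$$

The proof is in Appendix A. The search over $3^p$ splits costs $p/n$ in error, up to logarithms, and leaves the order of the leading term unchanged.

**Corollary 1 (Categorical separating set).** *List the stratum smoother for every set of categorical covariates. Under Assumptions 1–3, if some separating set is categorical with $K$ strata, then*
$$\mathbb E(\hat\tau-\tau)^2\le c\left\{\frac\kappa n+\Big(\frac{\kappa(K+p)\log^2n}{n}\Big)^2\right\}$$
*with $c$ universal.*

This is Theorem 1 with $B=J=1$ and $\delta=\epsilon=0$. Compare it with IPSW told the set $C$. Colnet et al. show that its bias is $-\sum_uP_{\rm T}(u)(1-P_{\rm R}(u))^n\tau(u)$, where $\tau(u)$ is the effect in stratum $u$. This is of order $\kappa K/n$ when $K-1$ strata have trial mass $1/n$, target mass $\kappa/n$ and a common effect of order one. So $\hat\tau$ matches the worst-case error of this oracle, up to $\log^2n$ and the term $p/n$.

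**Corollary 2 (Mixed separating set).** *Grant Assumptions 1–3. Suppose that some separating set consists of categorical covariates with $K_0$ strata and of $d\ge1$ covariates in $[0,1]$. Suppose that in each of these strata, in the pooled population:*

1. *the continuous part $y$ of $U$ has a density between $1/H$ and $H$;*
2. *$Q_u$ has a density $\ell(\xi\mid y)\ge1/H$ with respect to a measure that does not depend on $y$, and $y\mapsto\ell(\xi\mid y)$ has $\alpha$-Hölder norm at most $H$ for every $\xi$.*

*Then an estimator that uses only $(\pi,\kappa,\alpha,d,H)$ satisfies, with $c=c(\alpha,d,H)$,*
$$\big(\mathbb E(\hat\tau-\tau)^2\big)^{1/2}\le c\left\{\sqrt{\frac\kappa n}+\kappa\Big(\frac{K_0\log^2n}{n}\Big)^{\frac{2\alpha}{2\alpha+d}}+\frac{\kappa p\log^2n}{n}\right\}.$$

The proof is in Appendix B.1. Up to logarithms, the middle term is the product of two optimal $d$-dimensional regression rates, which is the usual guarantee for a doubly robust estimator that knows $C$. For fixed $\kappa$ and $K_0$, the error is $O(n^{-1/2})$ whenever $\alpha>d/2$ and $p\le\sqrt n/\log^2n$. No smoothness is required in the other covariates.

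### 4.2 Many shifted covariates

Each additional shifted covariate can multiply $\kappa$ by a constant, so Assumption 3 becomes costly. It can be replaced by the following.

**Assumption 4 (Overlap of order $2s$).** We have $p\ge2s$, and for every $W$ with $|W|=2s$, the target law of $X_W$ is at most $\kappa$ times its trial law.

This allows $P_{\rm T}$ and $P_{\rm R}$ to be mutually singular. For $|W|=2s$, let $\hat\tau_W$ be the estimator of Definition 4 computed from $X_W$ alone. Choose $\hat C$ of size $s$ to minimize
$$\max_{W\supseteq \hat C}\hat\tau_W-\min_{W\supseteq \hat C}\hat\tau_W,$$
and let $\tilde\tau=\hat\tau_W$ for any $W\supseteq\hat C$. Put $\Lambda=s\log(ep/s)$.

**Theorem 2.** *Grant Assumptions 1, 2 and 4. Let $C$ be a separating set with $|C|\le s$, and take a listed smoother on $C$ with $K$ cells and error $\epsilon$. For all $t\ge1$, with probability at least $1-e^{-t}$,*
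$$|\tilde\tau-\tau|\le c\left\{\sqrt{\frac{\kappa(\Lambda+t)}n}+\kappa\epsilon^2+\frac{\kappa(K+\Lambda+\log J+t)\log^2n}{n}\right\}.$$

For categorical covariates, a trial of size $n\gg\kappa(K+s\log p)\log^2n$ is therefore enough for consistency. The proof is in Appendix B.2.

**Theorem 3 (Lower bounds).** *Let $\kappa\ge4$ and $\pi=1/2$. Let $\mathcal R^*$ be the minimax quadratic risk over models with $p$ binary covariates that satisfy Assumptions 1, 2 and 4 and have a separating set of size at most $s$. There are universal constants $c,n_0>0$ such that:*

*(a) if $s\ge2$ and $p\ge2^{24}s$, then $\mathcal R^*\ge c\min(1,\kappa\Lambda/n)$ for every $m$;*

*(b) if $m=n\ge n_0$ and $2^s\le n$, then $\mathcal R^*\ge c\,(2^s/(n\log n))^2$;*

*(c) if overlap is required only on sets of $2s-1$ covariates, then $\tau$ is not identified.*

The proof is in Appendix C.1. Part (b) is a reduction to Zeng et al. (2024). In the setting of (a), $\mathcal R^*$ is of exact order $\kappa\Lambda/n$ once $m\ge n\ge\kappa(2^s+\Lambda)^2\log^4n/\Lambda$. When both (a) and (b) apply and $\kappa$ is fixed, the upper and lower bounds agree up to logarithms.

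### 4.3 Which knowledge is still needed?

Let $S$ be the population indicator and $\Delta=Y^{(1)}-Y^{(0)}$.

**Proposition 1.** *Suppose that $(S,X,\Delta)$, together with any latent variables, is Markov with respect to a directed acyclic graph in which every covariate is an ancestor of $S$ or of $\Delta$. Then every set of covariates that d-separates $S$ from $\Delta$ is a separating set.*

The ancestor condition is the analogue of the disjunctive cause criterion of VanderWeele and Shpitser (2011). Under it, Theorem 1 competes with every graphically valid adjustment set of the unknown graph. The condition cannot be dropped, even for one covariate.

**Proposition 2 (One collider).** *Consider graphical models with $p=2q+1$ binary covariates that satisfy Assumptions 1–3 with $\pi=1/2$ and $\kappa=2$. Suppose that a set of at most one covariate d-separates $S$ from $\Delta$, and that at most one covariate is an ancestor of neither. If $(n+m)^2\le2^{q-2}$, the minimax quadratic risk is at least $1/128$.*

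The proofs are in Appendices B.3 and C.2.

## 5 Conclusion and future work

**Which covariates to include?** Experts are needed to supply a list that is sufficient for transportability, and to remove variables that cause neither selection nor the treatment effect. For the rates obtained here, they need not say which covariate plays which role, or how to bin it.

The upper bounds use the outcome only through $|\Gamma|\le1$ and $\mathbb E_{\rm R}[\Gamma\mid X]=\tau(X)$. They therefore also apply to a mean potential outcome in an unconfounded observational study. One treatment arm from half of the sample serves as the trial, with $\Gamma=Y$, and the other half serves as the target sample.

**Future work.** The results concern statistical rates. Constants are not optimized, and we report no simulations. The estimator $\hat\tau$ enumerates all splits, and $\tilde\tau$ takes time $p^{O(s)}\operatorname{poly}(n)$ for binary covariates.

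Two advantages of the oracle are not matched. With well-balanced strata, its IPSW bias is exponentially small. With continuous covariates of low smoothness, it can improve on the product rate through higher-order corrections (Robins et al., 2008). We do not know whether these gains survive when the separating set is unknown.

# APPENDIX

## A Proof of Theorem 1

### A.1 Conventions

Put $f=\tau(\cdot)\in[-1,1]$, $g=w/\kappa\in[0,1]$ and $\lambda=1/(1+\kappa)$. For a pooled unit and any bounded $h$,
$$\mathbb E[Zh(X)]=\mathbb E[Sf(X)h(X)],\qquad\mathbb E[(1-S)h(X)]=\mathbb E[Sg(X)h(X)].\tag2$$
Since $g\le1$, it follows that
$$\mathbb E[h(X)^2]\le2\,\mathbb E[Sh(X)^2].\tag3$$
These relations remain true after conditioning on $U$ or on its cell.

Fix a split and a listed smoother with $\epsilon<\infty$. Until Step 3 of A.5, we condition on the cells visited at times $1,\dots,n$. The units remain independent, and the visit times are deterministic. We write $\mathbb E_i$ for expectation given these cells and $O_1,\dots,O_{i-1}$. The abbreviation "whp" means with probability at least $1-ce^{-t}$.

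Let $\operatorname{av}_i$ denote integration over $u$ under the pooled law of $U$ conditioned on the cell visited at time $i$. Define
$$\langle h,h'\rangle_u=\mathbb E[Sh(X)h'(X)\mid U=u],\qquad\langle h,h'\rangle_i=\operatorname{av}_i\langle h,h'\rangle_u,$$
with associated norms $\|\cdot\|_u$ and $\|\cdot\|_i$. By (3), $\mu_u=\langle1,1\rangle_u\in[1/2,1]$.

Let $\delta(u)$ be the defect computed conditionally on $X_C=u$, so that $\delta=\mathbb E_{\rm R}\delta(X_C)$. Put $\theta_i=\operatorname{av}_i[\delta(u)+\epsilon(u)^2]$.

The *gain* of a proposal $\varphi$ for $F$, made at time $i$, is
$$\gamma_i=\|f-F_i\|_i^2-\|f-\varphi\|_i^2 .$$
Every statement about $(f,F)$ below holds for $(g,G)$ with the same proof.

We use Bernstein's inequality in the following form. If $(\zeta_i)$ is adapted, $|\zeta_i|\le a$ and $0<\eta\le1/a$, then with probability at least $1-2e^{-t}$,
$$\Big|\sum_i(\zeta_i-\mathbb E_i\zeta_i)\Big|\le\eta\sum_i\mathbb E_i\zeta_i^2+t/\eta.\tag4$$
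This follows from $e^y\le1+y+y^2$ on $[-1,1]$ and Markov's inequality. It holds in any filtration.

### A.2 No expert gains much

**Lemma 1.** *Whp, every expert attached to the fixed split and smoother satisfies $\sum_i\gamma_i\le c(K+\log N+t)$.*

*Proof.* Fix an expert $a$. Put $h_i=\phi_i^a-F_i$ and $z_i=e_i^F(O_i)h_i(X_i)/32$, so that $|z_i|\le1/8$. By (2) and (3),
$$\mathbb E_iz_i=\langle f-F_i,h_i\rangle_i/32,\qquad\mathbb E_iz_i^2\le\|h_i\|_i^2/128.$$
Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$,
$$\mathbb E_i(1+z_i)^{-1}\le e^{-d_i/64},\qquad\text{where } d_i=\|f-F_i\|_i^2-\|f-\phi_i^a\|_i^2 .$$
Also $\prod_i(1+z_i)=N\omega_{n+1}^a\le N$. Hence $\mathbb E\exp(\sum_id_i/64)\le N$. By Markov's inequality and a union bound, whp $\sum_id_i\le64(2\log N+t)$ for all experts.

Now consider one cell. At each visit after the first, the expert equals, on that cell, the clipped proposal of the preceding visit. Clipping does not increase the distance to $f$. At the first visit the expert is zero on the cell, and $\|f\|_i^2\le1$. Summing over the visits to the cell gives $\sum\gamma_i\le\sum d_i+1$. Sum over the $K$ cells. ∎

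### A.3 Two relations at a fixed value of $U$

Fix $u$ and functions $F,G$ with values in $[-1,1]$. Let $O,O'$ be independent pooled units conditioned on $U=u$, with expectation $\mathbb E^u$. Put
$$D^F=F(X)-F(u,X_M,X_I'),\qquad D^G=G(X)-G(u,X'_M,X_I),$$
$$r^F=f-F,\qquad\rho^F=\langle r^F,1\rangle_u,\qquad v^F=\mathbb E^u[SS'(D^F)^2],$$
and define $r^G,\rho^G,v^G$ likewise. By (3) applied to $O'$,
$$\mathbb E^u[S(D^F)^2]\le2v^F,\qquad\mathbb E^u[S(D^G)^2]\le2v^G.\tag5$$

**Lemma 2.** *For almost every $u$,*
$$\mathbb E^u[SS'r^F(X)D^F]\le-v^F/2+c\delta(u),\tag6$$
$$\Big|\langle r^F,r^G\rangle_u+\mathbb E^u\big[Sr^F(X)D^G+Sr^G(X)D^F\big]\Big|\le2(\rho^F)^2+2(\rho^G)^2+5(v^F+v^G)+c\delta(u).\tag7$$

*Proof.* Suppose first that $f=f^\circ$, $g=g^\circ$, and $P_{\rm R}(\cdot\mid u)=P^\circ_{\rm R}(\cdot\mid u)$.

Given $S=S'=1$, exchanging $X_I$ and $X_I'$ preserves the law of $(X,X')$. It turns $D^F$ into $-D^F$, and $r^F(X)$ into $r^F(X)+D^F$. Hence $\mathbb E^u[SS'r^FD^F]=-\mathbb E^u[SS'r^FD^F]-v^F$, which gives (6). For $G$, exchange $X_M$ and $X'_M$ instead.

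Let $\bar D^F(x)$ and $\bar D^G(x)$ be the averages of $D^F$ and $D^G$ over $O'$. Then $r^F+\bar D^F$ is a function of $x_M$ alone, and $r^G+\bar D^G$ is a function of $x_I$ alone. By independence,
$$\langle r^F+\bar D^F,r^G+\bar D^G\rangle_u=\mu_u^{-1}\langle r^F+\bar D^F,1\rangle_u\,\langle r^G+\bar D^G,1\rangle_u.\tag8$$
Expanding, the left side of (7) is at most
$$2\big(|\rho^F|+\|\bar D^F\|_u\big)\big(|\rho^G|+\|\bar D^G\|_u\big)+\|\bar D^F\|_u\|\bar D^G\|_u.$$
By (5), $\|\bar D^F\|_u^2\le2v^F$ and $\|\bar D^G\|_u^2\le2v^G$. This gives (7).

In the general case, keep $\mu_u$, $\bar D^F$ and $\bar D^G$ fixed. Each integral in (6) and (8) has a bounded integrand and is taken against one or two copies of $\mu_uP_{\rm R}(\cdot\mid u)$. Replacing $(f,g,P_{\rm R})$ by $(f^\circ,g^\circ,P_{\rm R}^\circ)$ changes it by at most $c\delta(u)$. So both identities above hold up to $c\delta(u)$, and the rest of the argument is unchanged. ∎

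From now on, a subscript $i$ means that these quantities are computed with $(F_i,G_i)$.

### A.4 Conditional means of the errors

The function $F_i$ depends on all past units, so its mean error cannot simply be estimated by averaging over them. The centering rule instead writes $F_i$ as a sum of increments, and averages each increment only over units that arrived after it was determined. The midpoint rules ensure that recent increments are small.

**Lemma 3.** *Whp, $\sum_i\operatorname{av}_i(\rho_i^F)^2\le c\big(L^2(K+t)+L\log N+\sum_i\theta_i\big)$.*

*Proof.* We omit the superscript $F$.

*Step 1: increments.* The midpoint rule with lag $b$ has gain
$$\tfrac12\big(\|f-F_i\|_i^2-\|f-F_{i[b]}\|_i^2\big)+\tfrac14\|F_i-F_{i[b]}\|_i^2.$$
Within a cell, the first term telescopes to at least $-b/2$. Put $e_{j,b}=e_j-e_{j[b]}$ and $s_{j,b}=\operatorname{av}_jQ_u\,e_{j,b}(u,\cdot)^2$. If $j[b]$ exists, then $s_{j,b}=\|F_j-F_{j[b]}\|_j^2$. Otherwise $s_{j,b}\le4$, and this occurs at most $Kb$ times. By Lemma 1, whp, for all $b$,
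$$\sum_js_{j,b}\le c(Kb+\log N+t).\tag9$$

*Step 2: one window.* The window $(j,b)$ consists of $j$ and the next $b-1$ visits to its cell. We consider only windows that are complete by time $n$. Let
$$\Sigma_{j,b}(u)=\sum_{l\in(j,b)}\Big\{k(u,U_l)\,e_{j,b}(u,\xi_l)-\mathbb E\big[k(u,U')\,e_{j,b}(u,\xi')\big]\Big\},$$
where the expectation is over $(U',\xi')$ only, as in Definition 2. Given the units before $j$, the terms are iid, centered and bounded by $4B$. By (1), their variance is at most $B\,Q_ue_{j,b}^2$.

Let $\Sigma$ be any sum of $b$ iid centered variables bounded by 1, with variance $\sigma^2$. Their moment generating function satisfies $1\le\mathsf M(y)\le e^{y^2/2}$ and $\mathsf M(y)-1\le\sigma^2y^2e^{|y|}/2$. Take $\mathsf N$ standard normal and use $\mathsf M^b-1\le b(\mathsf M-1)\mathsf M^{b-1}$. Then
$$\mathbb E\,e^{\Sigma^2/(4b)}=\mathbb E\,\mathsf M\big(\mathsf N/\sqrt{2b}\big)^b\le1+\frac{\sigma^2}{4}\,\mathbb E\big[\mathsf N^2e^{|\mathsf N|+\mathsf N^2/4}\big]\le1+c\sigma^2.$$
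Apply this to $\Sigma_{j,b}(u)/(4B)$ and use Jensen's inequality in $u$. For constants $c_1,c_2>0$ depending only on $B$,
$$\mathbb E_j\Psi_{j,b}\le e^{c_2s_{j,b}},\qquad\text{where }\Psi_{j,b}=\exp\big(c_1\operatorname{av}_j\Sigma_{j,b}^2/b\big).$$

*Step 3: all windows.* Fix $b$ and group the windows by the rank of $j$ modulo $b$. The windows in one group are disjoint. For each window, consider the martingale equal to 1 before time $j$, and to $\mathbb E_{i+1}\Psi_{j,b}/\mathbb E_j\Psi_{j,b}$ at times $i\ge j$.

This martingale moves only at the times of its window. Indeed, the units are independent, and $\Psi_{j,b}$ depends only on those before $j$ and those in the window. Within a group, at most one martingale moves at each time, so their product is a martingale. Therefore
$$\mathbb E\exp\sum_{j\in\text{group}}\big(c_1\operatorname{av}_j\Sigma_{j,b}^2/b-c_2s_{j,b}\big)\le1.$$
By convexity, the same bound holds for the average of the exponents over the $b$ groups, and then over the $L$ values of $b$. Markov's inequality and (9) give, whp,
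$$\sum_b\sum_j\frac{\operatorname{av}_j\Sigma_{j,b}^2}{b^2}\le c\sum_b\frac1b\sum_js_{j,b}+cLt\le c\big(L(K+t)+\log N\big).\tag{10}$$

*Step 4: centering.* The largest $b\le\operatorname{rank}(i)$ satisfies $2b-1\ge\operatorname{rank}(i)$. Hence $\sum_{b\le\operatorname{rank}(i)}e_{i[b-1],b}=e_i$ by telescoping, and
$$\hat\rho_i(u)=\mathbb E\big[k(u,U')\,e_i(u,\xi')\big]+\sum_{b\le\operatorname{rank}(i)}\Sigma_{i[b-1],b}(u)/b.$$
By (2), $Q_ue_i=\rho_i(u)$. By (1), the first term is therefore within $2\epsilon(u)$ of $\rho_i(u)$. The Cauchy–Schwarz inequality and (10) yield
$$\sum_i\operatorname{av}_i(\hat\rho_i-\rho_i)^2\le c\Big(L^2(K+t)+L\log N+\sum_i\theta_i\Big).$$
Finally, the centering rule has gain
$$\operatorname{av}_i\big(2\hat\rho_i\rho_i-\mu_u\hat\rho_i^2\big)\ge\operatorname{av}_i\rho_i^2-\operatorname{av}_i(\hat\rho_i-\rho_i)^2.$$
Lemma 1 concludes the proof. ∎

### A.5 End of the proof

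Put $V_i=\operatorname{av}_i(v_i^F+v_i^G)$ and $\beta_i=\langle f-F_i,g-G_i\rangle_i$.

*Step 1: swap rules.* A swap or cross proposal has the form $F_i+k(u,U_i)\chi(\cdot,\xi_i)$, with $\chi$ bounded and determined before time $i$. Put $a(u)=Q_u\|\chi(\cdot,\xi)\|_u^2$. Apply the first line of (1) to $\|\chi(\cdot,\xi)\|_u$, and the second to $\langle r_i^F,\chi(\cdot,\xi)\rangle_u$. Since $\|r_i^F\|_u\le2$ and $4\epsilon\sqrt a\le4\epsilon^2+Ba$,
$$\mathbb E_i\gamma_i\ge\operatorname{av}_i\Big\{2\,\mathbb E^u\big[Sr_i^F(X)\chi(X,\xi')\big]-2Ba(u)-4\epsilon(u)^2\Big\}.\tag{11}$$
Moreover, $|\gamma_i|$ is at most $c$ times the $\|\cdot\|_i$ norm of the step, so $\mathbb E_i\gamma_i^2\le c\operatorname{av}_ia$. For the swap rule $a=v_i^F/(4B)^2$, and for the cross rules $a\le2v_i^G$ by (5). In all cases $|\gamma_i|\le c$ and $\mathbb E_i\gamma_i^2\le cV_i$.

Let $\gamma_i^0$ be the sum of the swap gains for $F$ and $G$. By (6) and (11),
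$$\mathbb E_i\gamma_i^0\ge V_i/(8B)-c\theta_i.$$
Apply (4) with a constant $\eta$ small enough that its variance term is at most $\sum_iV_i/(16B)$. Together with Lemma 1, this gives, whp,
$$\sum_iV_i\le c\Big(K+\log N+t+\sum_i\theta_i\Big).\tag{12}$$

*Step 2: cross rules.* Let $\gamma_i^\pm$ be the sum of the cross gains with sign $\pm$ for $F$ and $G$. By (7) and (11),
$$\mp\beta_i\le\tfrac12\mathbb E_i\gamma_i^\pm+2\operatorname{av}_i\big[(\rho_i^F)^2+(\rho_i^G)^2\big]+c(V_i+\theta_i).$$
Sum over $i$, and apply (4) with a constant $\eta$, Lemma 1, Lemma 3 and (12). Whp,
$$\Big|\sum_i\beta_i\Big|\le c\Big(L^2(K+t)+L\log N+\sum_i\theta_i\Big).\tag{13}$$

*Step 3: the leading term.* We now remove the conditioning on the cells. The $\theta_i$ are iid, nonnegative and bounded. By (3), their mean is at most $2\delta+\epsilon^2$. Hence (4) gives $\sum_i\theta_i\le c(n(\delta+\epsilon^2)+t)$ whp.

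By (2), $\mathbb E_i\psi_i=\langle f,g\rangle_i-\beta_i$, and the mean of $\langle f,g\rangle_i$ over the cell is $\mathbb E[(1-S)f(X)]=\lambda\tau$. So
$$\zeta_i=\psi_i+\beta_i-\lambda\tau$$
is a bounded martingale difference in the natural filtration of the units.

Write $\|h\|^2=\mathbb E[Sh(X)^2]$, and note that $\|g\|^2\le\mathbb E[Sg(X)]=\lambda$. Given the past, $\psi_i^2$ has mean at most $\lambda+4\|G_i\|^2$, and $\beta_i^2$ has mean at most $4\|g-G_i\|^2$. The conditional variance of $\zeta_i$ is thus at most $c(\lambda+\|g-G_i\|^2)$.

Lemma 1, applied to the zero rule of the one-cell smoother, gives whp
$$\sum_i\|g-G_i\|^2\le n\lambda+c(\log N+t).$$
Apply (4) with $\eta$ equal to the smaller of $\sqrt{t/(n\lambda)}$ and a small constant. Whp,
$$\Big|\sum_i\zeta_i\Big|\le c\big(\sqrt{n\lambda t}+\log N+t\big).\tag{14}$$

We have $\hat\tau-\tau=(n\lambda)^{-1}\sum_i(\zeta_i-\beta_i)$, $\lambda^{-1}\le2\kappa$ and $L\log N\le cL^2(p+\log J)$. So (13) and (14) give the stated bound with probability at least $1-ce^{-t}$. Replacing $t$ by $t+\log c$ gives probability $1-e^{-t}$. Integrating over $t$ gives the risk bound. ∎

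## B Consequences of Theorem 1

### B.1 Proof of Corollary 2

Use half of the pooled units as a pilot sample, and run the estimator on the other half. Consider each set $C$ made of $d$ continuous covariates and any categorical ones, and each $h\in\{1,1/2,1/3,\dots,1/n\}$. Take as cells the products of a stratum and a cube of side $h$.

In a cell, let $\mathbf m(u)$ be the vector of monomials of degree less than $\alpha$ in the continuous coordinates, rescaled to $[0,1]^d$. Let $\Omega$ be the conditional mean of $\mathbf m(U)\mathbf m(U)^\top$. For the separating set of the corollary, condition 1 gives $\Omega\succeq c_0\,\mathrm{Id}$, with $c_0=c_0(\alpha,d,H)>0$.

Let $\hat\Omega$ be the pilot estimate of $\Omega$, taken as zero in an empty cell, with all eigenvalues below $c_0$ raised to $c_0$. This is a projection on a convex set containing $\Omega$, so it does not increase the Frobenius error. Set
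$$k(u,u')=\mathbf m(u)^\top\hat\Omega^{-1}\mathbf m(u')$$
within each cell, and $k=0$ across cells.

The function $k$ is bounded, and $\ell(\xi\mid y')\le H^2\ell(\xi\mid y)$. The first line of (1) therefore holds with some $B=B(\alpha,d,H)$. By Taylor's formula, $\ell(\xi\mid y)=\mathbf m(u)^\top\mathbf a(\xi)+O(h^\alpha)$ in each cell, with $\mathbf a$ bounded. Hence, uniformly in $\xi$,
$$\mathbb E\big[k(u,U')\,\ell(\xi\mid y')\big]-\ell(\xi\mid y)=\mathbf m(u)^\top\hat\Omega^{-1}(\Omega-\hat\Omega)\,\mathbf a(\xi)+O(h^\alpha).$$
Since $\ell\ge1/H$, the second line of (1) holds with $\epsilon(u)\le c(h^\alpha+\|\hat\Omega-\Omega\|)$.

If a cell has probability $q$ and contains $n'$ pilot units, then
$$\mathbb E\|\hat\Omega-\Omega\|^4\le c\,\mathbb E(1+n')^{-2}\le c/(nq)^2.$$
Minkowski's inequality over the $K=K_0h^{-d}$ cells gives $(\mathbb E\epsilon^4)^{1/2}\le c(h^{2\alpha}+K/n)$.

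Apply Theorem 1 conditionally on the pilot sample, with $\delta=0$, $J=n$ and $h\asymp(K_0\log^2n/n)^{1/(2\alpha+d)}$. The term $\log^3n/n$ is absorbed by the middle term of the bound. If $K_0\log^2n>n$, the bound is trivial after clipping the estimator to $[-1,1]$. ∎

### B.2 Proof of Theorem 2

Let $(C,M,I)$ be exact, and let $W\supseteq C$ with $|W|=2s$. In both populations,
$$\mathbb E[\tau(X)\mid X_W]=\int\tau(X_C,X_{M\cap W},x_{M\setminus W})\,\nu(dx_{M\setminus W}\mid X_C,X_{M\cap W}).$$
So Assumptions 1–3 hold for $X_W$, with the same $\tau$, and the split $(C,M\cap W,I\cap W)$ is exact. Conditions (1) are inherited, since fewer functions $\phi$ are involved.

Apply Theorem 1 with $2s$ in place of $p$ and $t+\log\binom p{2s}$ in place of $t$. With probability at least $1-e^{-t}$, every such $\hat\tau_W$ is within $r$ of $\tau$, where $r$ has the form stated in Theorem 2.

Enlarge $C$ to a set $C^*$ of size $s$. The criterion at $C^*$ is at most $2r$, hence so is the criterion at $\hat C$. Some $W'$ of size $2s$ contains $\hat C\cup C^*$. Therefore
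$$|\tilde\tau-\tau|\le|\tilde\tau-\hat\tau_{W'}|+|\hat\tau_{W'}-\tau|\le3r.\qquad∎$$

### B.3 Proof of Proposition 1

Two sets are d-separated by a third if and only if they are separated by it in the moral graph of the ancestral set of their union (Lauritzen et al., 1990). Here the ancestral set of $\{S,\Delta\}$ contains all covariates.

Remove $C$ from the moral graph of this set. Let $I$ be the set of covariates connected to $S$, and $M$ the set of remaining ones. Then $C$ separates $\{S\}\cup I$ from $\{\Delta\}\cup M$, and the relevant ancestral set is unchanged. Hence $(S,X_I)$ is independent of $(\Delta,X_M)$ given $X_C$. Both conditions of Definition 1 follow. ∎

## C Lower bounds

Given a variable $\Gamma\in[-1,1]$, take $\pi=1/2$ and $Y^{(1)}=-Y^{(0)}=\Gamma/2$. A trial unit then carries the same information as $(X,\Gamma)$, and $\Delta=\Gamma$.

We use Le Cam's bound. If two mixtures of models have constant effects differing by $a$, and their data laws are at total variation distance at most $1/2$, then the minimax risk is at least $a^2/8$. Covariates take values $\pm1$, and $\chi_W(x)=\prod_{j\in W}x_j$.

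### C.1 Proof of Theorem 3

**(a)** Put $l=\log_2(p/s)\ge24$ and $r=\lfloor sl/4\rfloor$, so that $r-2s\ge sl/8$. Draw $a_1,\dots,a_{p-1}$ independently and uniformly in $\mathbb F_2^r$.

If $2s$ given vectors have rank at most $2s-25$, then 25 of them lie in the span of their predecessors. This has probability at most $2^{2s}2^{-25(r-2s)}$. There are at most $2^{2s(l+1)}$ choices of $2s$ vectors, and $2s(l+2)<25sl/8$. We can therefore fix the vectors so that any $2s$ of them have rank at least $2s-24$.

There are at least $2^{sl/2}$ subsets of $\{1,\dots,p-1\}$ of size $s-1$. So a family $\mathcal W$ of at least $2^{sl/4}$ of them share the same sum $\sigma=\sum_{j\in W}a_j$. Let $P^*$ be the law of $((-1)^{a_j\cdot z})_{j<p}$, with $z$ uniform on $\{z:\sigma\cdot z=0\}$. Its marginals on $2s$ coordinates are at most $2^{25}$ times the uniform law. Also $\chi_W=1$ almost surely under $P^*$, for every $W\in\mathcal W$.

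Define the two populations as follows.

- In the trial, the first $p-1$ covariates are uniform. Independently, the last one equals 1 with probability $2/\kappa$.
- In the target, the first $p-1$ covariates have law $(1-2^{-25})\,\text{Uniform}+2^{-25}P^*$. The last one equals 1.

Assumption 4 holds. Let $\Gamma\in\{\pm1\}$ have conditional mean $0$ under the null. Under the alternative, let it have conditional mean $\vartheta\,\mathbf 1\{x_p=1\}\chi_W(x)$, with $W$ uniform in $\mathcal W$. The set $W\cup\{p\}$ is separating, with $M=\emptyset$, and the effect is $2^{-25}\vartheta$.

By orthogonality of the $\chi_W$, the chi-square divergence of the alternative mixture from the null is
$$\big((1+2\vartheta^2/\kappa)^n-1\big)/|\mathcal W|.$$
This is at most 1 for $\vartheta^2=\min(1,\kappa\log|\mathcal W|/(2n))$. The total variation distance is then at most $1/2$, and Le Cam's bound applies.

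**(b)** Zeng et al. (2024, Theorem 2) consider $n'$ observations with binary treatment and outcome, a covariate with $K\lesssim n'\log n'$ levels, and propensity scores in a fixed interval, which we take to be $[1/4,3/4]$. They show that the minimax quadratic risk for $\mathbb E\,\mathbb E[Y\mid X,A=1]$ is at least a constant times $(K/(n'\log n'))^2+1/n'$.

Take $n'=9n$ and $K=2^s$. Encode the covariate in $s$ signs, and append $p-s$ independent fair signs. Use $n$ observations as the target sample. By Chernoff's bound, the other $8n$ contain at least $n$ treated units, except with probability at most $e^{-n/4}$. Use the first $n$ of these as the trial, with $\Gamma=Y$.

The weights are at most 3, the first $s$ covariates form a separating set, and $\tau=\mathbb E\,\mathbb E[Y\mid X,A=1]$. So the minimax risk of Zeng et al. is at most $\mathcal R^*+e^{-n/4}$. For $n\ge n_0$, their term $1/n'$ absorbs the exponential.

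**(c)** Let $W_1,W_2$ be disjoint sets of size $s$. Let $P_{\rm R}$ be uniform on $\{\chi_{W_1}=\chi_{W_2}\}$, and $P_{\rm T}$ uniform on $\{\chi_{W_1}=1,\chi_{W_2}=-1\}$. On any $2s-1$ coordinates, the density ratio is at most 2. The choices $\Gamma=\chi_{W_1}$ and $\Gamma=\chi_{W_2}$ have separating sets $W_1$ and $W_2$. They give the same data law, with $\tau=1$ and $\tau=-1$. ∎

### C.2 Proof of Proposition 2

The construction hides information in random functions, in the spirit of Robins and Ritov (1997). Write $X=(X_0,V,V')$ with $V,V'\in\{\pm1\}^q$.

*First model.* The blocks $V,V'$ are uniform and independent of everything else. The sign $X_0$ has mean $0$ in the trial and $1/2$ in the target. The sign $\Gamma$ has conditional mean $X_0/2$. Then $\tau=1/4$. This law is Markov for the graph with $S\leftarrow X_0\to\Delta$ and with arrows from all other covariates to $\Delta$, in which $X_0$ d-separates $S$ from $\Delta$.

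*Second model.* Let $a(v)=v_1\tilde a(v_2,\dots,v_q)$, where the values of $\tilde a$ are iid fair signs, and let $a'$ be an independent copy of $a$. In the trial, $V,V'$ are independent and uniform. In the target, they are further conditioned on $a'(V')=1$. In both populations,
$$\Gamma=a(V),\qquad\mathbb E[X_0\mid V,V']=\big(a(V)+a'(V')\big)/2.$$
Then $w\le2$ and $\tau=0$. The graph has $V\to\Delta$, $V'\to S$ and $V\to X_0\leftarrow V'$, with a complete acyclic graph within $V'$. The empty set d-separates $S$ from $\Delta$, and only $X_0$ is an ancestor of neither.

In both models, the last $q-1$ coordinates of $V$ and $V'$ are iid uniform across units. With probability at least $1-(n+m)^22^{1-q}\ge1/2$, no two units share these coordinates in either block.

On this event, each unit of the second model uses fresh values of $\tilde a$ and $\tilde a'$. After averaging over these values, the units are independent, and the signs $V_1,V_1'$ are uniform and independent of $(X_0,\Gamma)$. In the trial, $X_0$ and $\Gamma$ are centered signs with $\mathbb E[X_0\Gamma]=1/2$. In the target, $\mathbb EX_0=1/2$. This is exactly the law of the first model.

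The total variation distance is thus at most $1/2$, and Le Cam's bound gives a risk of at least $(1/4)^2/8=1/128$. ∎
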